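\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem*{problem*}{\textbf{Problem}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}
\title{Accelerated event-based local stabilization of rigid formations with a prescribed minimum inter-event time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast single-integrator agents can restore a rigid formation from nearby positions when each agent must hold its input for at least a prescribed time $\tau$. We first design a distributed event-based controller that uses relative positions in local frames, needs no communication, and tolerates constant clock rates differing by a factor of two. It gives local exponential convergence at every prestress stable target, and hence at every infinitesimally rigid one. With parameters computed offline from the target, the rate is at least $c/(\tau\sqrt\kappa)$, where $\kappa$ is the condition number of the stiffness matrix and $c$ is an absolute constant. Gradient controllers with relative triggering thresholds and the same minimum inter-event time can need time $\tau\kappa/2$ to halve the error. We then obtain the accelerated rate from noise-free samples of the relative positions and of each agent's own displacement. Finally, for large $\kappa$ and relative accuracy $\varepsilon\le1/\kappa$, we show that the settling time $O(\tau\sqrt\kappa\ln(1/\varepsilon))$ has the optimal order, in the worst case over targets, among deterministic distributed controllers that react to new information once per period $\tau$.
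\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{team} of mobile agents can maintain a geometric shape by regulating the distances along the edges of a rigid graph \cite{oh,krick}. Each agent then works in its own coordinate frame, so no compass or positioning system is needed. On digital hardware the inputs change only at discrete instants, and event-based control chooses these instants from the measurements \cite{tabuada,dimarogonas}. Two quantities describe such a design: its convergence rate and its minimum inter-event time. Scaling the gain increases one at the expense of the other, so the relevant measure of performance is their product.

Our starting point is the work of Sun, Liu, Huang, Yu and Anderson \cite{sun}. They sample the gradient control law with a centralized or a distributed trigger, and prove local exponential convergence to minimally and infinitesimally rigid targets. Their rate is proportional to the smallest nonzero eigenvalue of the stiffness matrix. A uniform lower bound on the inter-event times of all agents is proved for the centralized trigger, and for the distributed trigger only under an extra hypothesis on the trajectory. Their final result \cite[Theorem 5]{sun} removes this hypothesis with a decaying threshold, but its inter-event bound varies from event to event. More recently, Psomiadis and Tsiotras \cite{psomiadis} gave a distributed design with collision avoidance and local asymptotic convergence, leaving Zeno exclusion open. In general event-triggered systems, a minimum inter-event time can be enforced by a waiting time \cite{abdelrahim,dolk} or by periodic testing \cite{heemels}. We use both devices.

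To improve the rate we use momentum, which replaces the condition number $\kappa$ by $\sqrt\kappa$ in optimization \cite{polyak,shi}. Acceleration is also known near a manifold of minimizers, in continuous time and for synchronous iterations \cite{gupta,kassing}. Vaquero, Mestres and Cort\'es \cite{vaquero} sample accelerated flows for strongly convex costs with a single centralized trigger, and Even et al.\ \cite{even} obtain asynchronous acceleration for convex problems with Poisson clocks. Acceleration is sensitive to stale information: any fixed gradient delay destroys it for the heavy-ball and Nesterov methods, although a design adapted to a known fixed delay restores it \cite{dream}. In our problem the potential is nonconvex, no messages are sent, and the ages of the inputs depend on the agent and on the state.

This paper strengthens the distributed stabilization result of \cite{sun} in four respects. As in \cite{sun}, convergence is local and measurements are exact.
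\begin{enumerate}
\item Every agent has the minimum inter-event time $\tau$, which can be prescribed freely.
\item With parameters computed from the target, the product of the rate and $\tau$ is at least $c/\sqrt\kappa$ for an absolute constant $c>0$ (Theorem~\ref{th:main}). With the relative thresholds of \cite{sun}, and any gain that guarantees inter-event times of at least $\tau$, halving the error can take time $\tau\kappa/2$ (Theorem~\ref{th:gradient}).
\item The target only has to be prestress stable. This admits redundant edges, and also some coplanar formations in three dimensions, at which the relative-threshold controllers of \cite{sun} are not exponentially stable.
\item Continuous sensing can be replaced by unsynchronized sampling if the agents also measure their own displacements (Theorem~\ref{th:sampled}).
\end{enumerate}
We also prove a matching worst-case lower bound on the settling time, for large $\kappa$ and accuracies $\varepsilon\le1/\kappa$ (Theorem~\ref{th:lower}). It holds for every deterministic controller that reacts once per period $\tau$, even if the agents know the whole target and exchange messages with their neighbors.

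Section~\ref{sec:pre} collects the required rigidity theory. Sections~\ref{sec:cont} and~\ref{sec:samp} design the controllers for continuous and sampled sensing. Section~\ref{sec:limits} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\otimes$ for the Kronecker product, and $A\preceq B$ if $B-A$ is positive semidefinite. Throughout, $d\in\{2,3\}$, and a vector $x\in\mathbb R^{dn}$ has blocks $x_1,\dots,x_n\in\mathbb R^d$.

\subsection{Basic concepts on graph theory}
Let $\mathcal G$ be an undirected graph with $n\ge3$ vertices, $m$ edges, neighbor sets $\mathcal N_i$ and maximum degree $\Delta$. Each edge $k=(i,j)$ is given an arbitrary orientation. For every $x\in\mathbb R^{dn}$,
\begin{equation}\label{eq:graph}
\|x_i-x_j\|^2\le2\|x\|^2,\qquad \sum_{k=(i,j)}\|x_i-x_j\|^2\le2\Delta\|x\|^2 .
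\end{equation}

\subsection{Basic concepts on rigidity theory}
Fix a target $p^*\in\mathbb R^{dn}$ with edge lengths $d_k>0$, and let $\bar d=\max_kd_k$. For a configuration $p$ and an edge $k=(i,j)$, put $z_k=p_i-p_j$ and $e_k=\|z_k\|^2-d_k^2$. The rigidity matrix is defined by $(R(p)x)_k=z_k^T(x_i-x_j)$.

Let $\mathcal T$ be the closed manifold of rotated and translated copies of $p^*$. The \emph{shape error} $\rho(p)$ is the distance from $p$ to $\mathcal T$. The tangent space of $\mathcal T$ at $p^\circ$ is the space $\mathcal M(p^\circ)$ of trivial motions $x_i=Ap_i^\circ+b$, with $A$ skew-symmetric and $b\in\mathbb R^d$. The target is \emph{infinitesimally rigid} if $\ker R(p^*)=\mathcal M(p^*)$ \cite{asimow}.

A \emph{self-stress} is a vector $w\in\mathbb R^m$ with $R(p^*)^Tw=0$. It defines a potential and a stiffness matrix:
\begin{equation}\label{eq:V}
V(p)=\tfrac14\|e\|^2+\tfrac12w^Te,\qquad \nabla V(p)=R(p)^T(e+w),\qquad S=\nabla^2V(p^*).
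\end{equation}
Both $V$ and $\nabla V$ vanish on $\mathcal T$, and $x^TSx=2\|R(p^*)x\|^2+\sum_kw_k\|x_i-x_j\|^2$.

\begin{definition}[see \cite{connelly}]
The target is \emph{prestress stable} if there is a self-stress $w$ for which $S$ is positive semidefinite and $\ker S=\mathcal M(p^*)$.
\end{definition}

We fix such a $w$. Let $\lmin$ and $\lmax$ be the smallest nonzero and the largest eigenvalue of $S$, and let $\kappa=\lmax/\lmin$. For an infinitesimally rigid target one can take $w=0$, which gives the potential of \cite{sun}. Self-stresses have been used for shape control in tensegrity models \cite{nabet}.

As an example, take a square with both diagonals in $\mathbb R^3$. It is not infinitesimally rigid, because all motions normal to its plane lie in $\ker R(p^*)$. The stress equal to $1$ on the sides and $-1$ on the diagonals is a self-stress, and it contributes $\|x_1-x_2+x_3-x_4\|^2$ to $x^TSx$. A motion in $\ker S$ is therefore trivial within the plane and affine in the normal direction, hence trivial. So this target is prestress stable.

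The next lemma contains all the geometry needed for the convergence analysis.

\begin{lemma}\label{lem:tube}
Let the target be prestress stable, let $0<\nu\le\lmin/32$, and put $r=\min\{\bar d/2,\ \nu/(26\Delta\bar d)\}$. If $\rho(p)\le r$, then
\begin{gather}
-\nu I\preceq\nabla^2V(p)\preceq2\lmax I,\qquad \|\nabla V(p)\|^2\le4\lmax V(p),\label{eq:tube1}\\
\tfrac{31}{64}\lmin\rho(p)^2\le V(p)\le\tfrac{33}{64}\lmax\rho(p)^2,\label{eq:tube2}\\
(p-\tilde p)^T\nabla V(p)\ge2V(p)-\tfrac\nu2\|p-\tilde p\|^2\quad\text{for every }\tilde p\in\mathcal T.\label{eq:tube3}
\end{gather}
\end{lemma}
\begin{proof}
Let $p^\circ\in\mathcal T$ be a point nearest to $p$, and put $x=p-p^\circ$ and $\xi_k=x_i-x_j$. The matrix $S^\circ=\nabla^2V(p^\circ)$ is orthogonally similar to $S$, and $x$ is orthogonal to its kernel $\mathcal M(p^\circ)$.

The $k$-th term of $V$ has Hessian $2z_kz_k^T+(e_k+w_k)I$ with respect to $z_k$. Since $\|\xi_k\|\le\sqrt2\,r\le\bar d$, both $|e_k|$ and $\|z_kz_k^T-z_k^\circ z_k^{\circ T}\|$ are at most $3\bar d\|\xi_k\|\le3\sqrt2\,\bar dr$. By \eqref{eq:graph},
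\[
\|\nabla^2V(p)-S^\circ\|\le18\sqrt2\,\Delta\bar dr\le\nu ,
\]
which gives the Hessian bounds. The same estimate holds on the segment from $p^\circ$ to $p$, so Taylor's formula gives
\[
|V(p)-\tfrac12x^TS^\circ x|\le\tfrac\nu2\|x\|^2\le\tfrac1{64}x^TS^\circ x,\qquad
\|\nabla V(p)-S^\circ x\|\le\nu\|x\|\le\tfrac1{32}\|S^\circ x\|.
\]
This proves \eqref{eq:tube2}. Using $\|S^\circ x\|^2\le\lmax x^TS^\circ x$, we also get $\|\nabla V\|^2\le(\frac{33}{32})^2\frac{64}{31}\lmax V\le4\lmax V$.

For \eqref{eq:tube3}, redefine $x=p-\tilde p$ and $\xi_k=x_i-x_j$. Then $z_k^T\xi_k=(e_k+\|\xi_k\|^2)/2$, and $w^Te=\sum_kw_k\|\xi_k\|^2$ because $R(\tilde p)^Tw=0$. Hence
\[
x^T\nabla V(p)=\tfrac12\sum_k(e_k+w_k)(e_k+\|\xi_k\|^2)=2V(p)+\tfrac12\sum_ke_k\|\xi_k\|^2 .
\]
By \eqref{eq:graph}, the last term has magnitude at most $3\sqrt2\,\Delta\bar dr\|x\|^2\le\frac\nu2\|x\|^2$.
\end{proof}

\subsection{Problem statement}
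The agents start at time $0$ and obey
\begin{equation}\label{eq:plant}
\dot p_i=u_i,\qquad i=1,\dots,n.
\end{equation}
At time $t$ the clock of agent $i$ shows $t/\theta_i$, where $\theta_i\in[1,2]$ is an unknown constant. Exact clocks correspond to $\theta_i=1$.

\begin{problem*}
Given $\tau>0$, find piecewise constant inputs, computed by each agent from its own measurements, such that the updates of each agent are at least $\tau$ apart and the shape error decays from nearby initial positions at the largest possible exponential rate.
\end{problem*}

\section{Event-based controller design: continuous sensing case}\label{sec:cont}
\subsection{Distributed event controller design}
Choose $L\ge2\lmax$, a damping parameter $\gamma\in(0,\frac12]$ and a gain $\beta>0$. Agent $i$ computes
\begin{equation}\label{eq:filter}
g_i=\frac1L\sum_{j\in\mathcal N_i}(e_k+w_k)(p_i-p_j),\qquad
\theta_i\dot v_i=-\beta(\gamma v_i+g_i),\quad v_i(0)=0,\qquad y_i=v_i-g_i,
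\end{equation}
where $k$ is the edge joining $i$ and $j$. The factor $\theta_i$ appears because the filter runs on the agent's own clock. The input and the event function are
\begin{equation}\label{eq:input}
u_i(t)=\beta y_i(t_h^i)\ \ \text{on }[t_h^i,t_{h+1}^i),\qquad
f_i(t)=\|y_i(t_h^i)-y_i(t)\|-\tfrac13\|g_i(t)\|.
\end{equation}
After each event the agent waits for $\tau$ units of its own time:
\begin{equation}\label{eq:trigger}
t_0^i=0,\qquad t_{h+1}^i=\inf\{t\ge t_h^i+\theta_i\tau:\ f_i(t)>0\},\qquad\inf\emptyset=\infty .
\end{equation}

A fixed rotation of agent $i$'s frame rotates $g_i,v_i,y_i,u_i$ and leaves $f_i$ unchanged, so local frames suffice. Without sampling, $u=\beta y$ is a heavy-ball flow with Hessian-driven damping \cite{alvarez,shi}. It can also be read as a proportional--integral law with a leaky integrator; integral action was used for formation tracking in \cite{rozenheck}.

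\subsection{Convergence analysis}
The analysis uses only one property of the update rule. For a horizon $T>0$, we require that for every $i$ and every $t\ge0$,
\begin{equation}\label{eq:track}
\|u_i(t)/\beta-y_i(s)\|\le\tfrac13\|g_i(s)\|\quad\text{for some }s\in[\max\{0,t-T\},t].
\end{equation}
The time $s$ may depend on $i$ and $t$ in any way. Define
\begin{equation}\label{eq:const}
\omega=\min\Big\{\gamma^2,\frac{\lmin}{2L}\Big\},\qquad \alpha=\frac\omega\gamma\le\gamma,\qquad
r=\min\Big\{\frac{\bar d}2,\frac{\omega L}{416\Delta\bar d}\Big\}.
\end{equation}

\begin{theorem}\label{th:general}
Let the target be prestress stable, and let $L\ge2\lmax$, $\gamma\in(0,\frac12]$ and $\beta=1/(12T)$. Consider a solution of \eqref{eq:plant} and \eqref{eq:filter} on $[0,\infty)$ whose inputs are piecewise constant and satisfy \eqref{eq:track}. If $\rho(p(0))\le r/(2\sqrt\kappa)$, then for all $t\ge0$,
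\begin{equation}\label{eq:decay}
V(p(t))\le\tfrac98\exp(-2\sigma t)V(p(0)),\qquad
\rho(p(t))\le1.1\sqrt\kappa\,\exp(-\sigma t)\rho(p(0)),
\end{equation}
with $\sigma=\alpha/(360T)$. Moreover, $p(t)$ converges exponentially to a point of $\mathcal T$.
\end{theorem}

\begin{proof}
Replacing $t$ by $\beta t$ and $u$ by $u/\beta$, we may assume $\beta=1$ and $T=1/12$. Put $U=V/L$, $\Theta=\operatorname{diag}\{\theta_i\}\otimes I_d$ and $\delta=u-y$. Then $g=\nabla U(p)$ and
\begin{equation}\label{eq:loop}
\dot p=u=v-g+\delta,\qquad \Theta\dot v=-\gamma v-g,\qquad \|\dot v\|\le\gamma\|v\|+\|g\|.
\end{equation}
We work on the largest initial time interval on which $\rho(p)\le r$. There, Lemma~\ref{lem:tube} with $\nu=\omega L/16$ gives
\begin{gather}
-\tfrac\omega{16}I\preceq\nabla^2U\preceq I,\qquad\|g\|^2\le2U,\qquad\omega\rho(p)^2\le2U,\label{eq:n1}\\
(p-\tilde p)^Tg\ge2U-\tfrac\omega{32}\|p-\tilde p\|^2\qquad(\tilde p\in\mathcal T).\label{eq:n2}
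\end{gather}
We build a Lyapunov functional from four locally Lipschitz functions of time. Statements about derivatives hold almost everywhere.

\emph{Step 1: energy.} For $E=U+\frac12v^T\Theta v$, equation \eqref{eq:loop} gives
\begin{equation}\label{eq:E}
\dot E=-\|g\|^2+g^T\delta-\gamma\|v\|^2\le-\tfrac12\|g\|^2-\gamma\|v\|^2+\tfrac12\|\delta\|^2 .
\end{equation}

\emph{Step 2: dissipation of $\dot g$.} The term $\gamma\|v\|^2$ is too weak to absorb the sampling error when $\gamma$ is small. We therefore add $X=\frac12\|g\|^2-g^Tv$, for which
\[
\dot X=-\dot g^Tu+\dot g^T\delta-g^T\dot v .
\]
Every eigenvalue $\lambda$ of $\nabla^2U$ lies in $[-\omega/16,1]$, and so satisfies $\lambda\ge\lambda^2-\omega/8$. Since $\dot g=(\nabla^2U)u$, it follows that $\dot g^Tu\ge\|\dot g\|^2-\frac\omega8\|u\|^2$. From $\omega\le\gamma^2\le\gamma/2$ and \eqref{eq:loop},
\[
\tfrac\omega8\|u\|^2\le\tfrac{3\gamma}{16}\big(\|v\|^2+\|g\|^2+\|\delta\|^2\big),\qquad
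\|g\|\|\dot v\|\le\tfrac32\|g\|^2+\tfrac\gamma4\|v\|^2 .
\]
Together with $\dot g^T\delta\le\frac12\|\dot g\|^2+\frac12\|\delta\|^2$, these bounds give
\begin{equation}\label{eq:X}
\dot X\le-\tfrac12\|\dot g\|^2+2\|g\|^2+\tfrac\gamma2\|v\|^2+\|\delta\|^2 .
\end{equation}

\emph{Step 3: dissipation of $U$.} Define
\[
q=p+\frac{\Theta v}\gamma,\qquad Z=\frac\omega2\rho(q)^2-\frac\omega{2\gamma^2}\|\Theta v\|^2 .
\]
By \eqref{eq:loop}, $\dot q=\delta-g-g/\gamma$. Fix a positive time at which $q$ and $\rho(q)^2$ are differentiable, and let $\tilde p\in\mathcal T$ be nearest to $q$ at that time. The function $\|q-\tilde p\|^2-\rho(q)^2$ is nonnegative and vanishes at that time, so its derivative is zero. Thus $\tilde p$ may be held fixed when we differentiate $Z$. The two terms containing $g^T\Theta v$ cancel, leaving
\begin{equation}\label{eq:Zid}
\dot Z=\omega(q-\tilde p)^T(\delta-g)-\alpha(p-\tilde p)^Tg+\alpha v^T\Theta v .
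\end{equation}
The triangle inequality gives $\rho(q)\le\rho(p)+2\|v\|/\gamma$ and $\|p-\tilde p\|\le\rho(p)+4\|v\|/\gamma$. Hence, by \eqref{eq:n1},
\begin{equation}\label{eq:q}
\omega\rho(q)^2\le4U+8\|v\|^2,\qquad \omega\|p-\tilde p\|^2\le4U+32\|v\|^2 .
\end{equation}
By Young's inequality and $\omega/\alpha=\gamma\le\frac12$, the first term of \eqref{eq:Zid} is at most
\[
\tfrac\alpha8\omega\rho(q)^2+2\gamma\|\delta-g\|^2\le\tfrac\alpha2U+\alpha\|v\|^2+2\|g\|^2+2\|\delta\|^2 .
\]
By \eqref{eq:n2} and \eqref{eq:q}, the second term is at most $-\frac{15}8\alpha U+\alpha\|v\|^2$. The third is at most $2\alpha\|v\|^2$. Since $\alpha\le\gamma$,
\begin{equation}\label{eq:Z}
\dot Z\le-\tfrac{11}8\alpha U+4\gamma\|v\|^2+2\|g\|^2+2\|\delta\|^2 .
\end{equation}

\emph{Step 4: the sampling error.} We use an integral functional of the kind standard in the input-delay approach \cite{fridman}. Let $\psi=\|\dot v\|^2+\|\dot g\|^2$ for $t\ge0$ and $\psi=0$ for $t<0$, and put
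\[
J(t)=T\int_{t-T}^t\psi(s)\,ds,\qquad P(t)=T\int_{t-T}^t(s-t+T)\psi(s)\,ds .
\]
Then $0\le P\le TJ$ and $\dot P=T^2\psi-J$. Since $72T^2=\frac12$ and $\|\dot v\|^2\le\gamma\|v\|^2+2\|g\|^2$,
\begin{equation}\label{eq:P}
72\dot P\le\tfrac12\|\dot g\|^2+\|g\|^2+\tfrac\gamma2\|v\|^2-72J .
\end{equation}
Condition \eqref{eq:track} and $y_i=v_i-g_i$ imply
\[
\|\delta_i(t)\|\le\tfrac13\|g_i(t)\|+\int_{\max\{0,t-T\}}^t\big(\|\dot v_i\|+\tfrac43\|\dot g_i\|\big)\,ds .
\]
Squaring, applying the Cauchy--Schwarz inequality and summing over $i$ gives
\begin{equation}\label{eq:delta}
\|\delta\|^2\le\tfrac29\|g\|^2+\tfrac{50}9J\le\tfrac14\|g\|^2+6J .
\end{equation}

\emph{Step 5: conclusion.} Let $W=16E+X+Z+72P$. Combining \eqref{eq:E}, \eqref{eq:X}, \eqref{eq:Z} and \eqref{eq:P}, and then using \eqref{eq:delta}, we obtain
\begin{align*}
\dot W&\le-\tfrac{11}8\alpha U-11\gamma\|v\|^2-3\|g\|^2+11\|\delta\|^2-72J\\
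&\le-\tfrac{11}8\alpha U-11\gamma\|v\|^2-6J .
\end{align*}
By \eqref{eq:n1} and \eqref{eq:q}, we have $-\frac12\|v\|^2\le X\le2U+\frac12\|v\|^2$ and $-2\|v\|^2\le Z\le2U+4\|v\|^2$. Therefore
\begin{equation}\label{eq:W}
16U+5\|v\|^2\le W\le20U+21\|v\|^2+6J ,
\end{equation}
and comparing coefficients gives $\dot W\le-\frac\alpha{15}W$.

At time $0$ we have $v=0$ and $P=0$, so $W(0)\le18U(p(0))$ by \eqref{eq:n1}. Returning to the original time scale gives the first bound in \eqref{eq:decay}. The second follows from \eqref{eq:tube2}, because $\frac98\cdot\frac{33}{31}<1.1^2$. In particular $\rho(p)\le0.55\,r$ on our interval, so by continuity the interval is $[0,\infty)$.

Finally, \eqref{eq:n1} and \eqref{eq:W} show that $g$ and $v$ decay exponentially. By \eqref{eq:track}, so does $u$. Hence $p(t)$ converges exponentially, and its limit lies in $\mathcal T$.
\end{proof}

\subsection{Exclusion of Zeno behavior and main result}
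We can now state the main result for the trigger \eqref{eq:trigger}.

\begin{theorem}\label{th:main}
Let the target be prestress stable, for example infinitesimally rigid with $w=0$. Let $\tau>0$, $L\ge2\lmax$, $\gamma\in(0,\frac12]$ and $\beta=1/(24\tau)$. For all clock factors $\theta_i\in[1,2]$, the controller \eqref{eq:filter}--\eqref{eq:trigger} has the following properties.
\begin{itemize}
\item Solutions exist for all $t\ge0$, and $t_{h+1}^i-t_h^i\ge\tau$ for every agent and every event.
\item If $\rho(p(0))\le r/(2\sqrt\kappa)$, then \eqref{eq:decay} holds with $\sigma=\alpha/(720\tau)$, and $p(t)$ converges exponentially to a point of $\mathcal T$.
\end{itemize}
In particular, the choice
\begin{equation}\label{eq:tune}
L=2\lmax,\qquad\gamma=\frac1{2\sqrt\kappa}
\end{equation}
gives $\sigma=1/(1440\,\tau\sqrt\kappa)$ and $r=\min\{\bar d/2,\ \lmin/(832\Delta\bar d)\}$.
\end{theorem}
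\begin{proof}
The inter-event bound follows from \eqref{eq:trigger} and $\theta_i\ge1$, so every bounded interval contains finitely many events. Between events, $p$ is affine in time and $v$ solves a linear equation with polynomial forcing. Thus solutions are global.

Let $t\in[t_h^i,t_{h+1}^i)$. If $t\le t_h^i+\theta_i\tau$, then \eqref{eq:track} holds with $s=t_h^i$ and $T=2\tau$. Otherwise $f_i(t)\le0$, and \eqref{eq:track} holds with $s=t$. Theorem~\ref{th:general} therefore applies with $T=2\tau$. Under \eqref{eq:tune} we have $\omega=\gamma^2$, $\alpha=\gamma$ and $\omega L=\lmin/2$.
\end{proof}

\begin{remark}
For $w=0$, \eqref{eq:decay} gives $\|e(t)\|\le1.1\exp(-\sigma t)\|e(0)\|$, which can be compared directly with \cite{sun}. The measurements are the same as there, and each agent stores one additional vector. Knowledge of $\lmin$ is needed for the tuning \eqref{eq:tune}, but not for local exponential convergence. The guaranteed neighborhood does not depend on $\tau$, and it depends on the target only through $\lmin,\lmax,\Delta$ and $\bar d$. The numerical constants are conservative, so the proved gain in speed concerns large $\kappa$.
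\end{remark}

\section{Event-based controller design: sampled sensing case}\label{sec:samp}
\subsection{Reconstruction of the neighbors' motion}
The filter \eqref{eq:filter} integrates $g_i$, and the preceding analysis does not allow for quadrature errors in this integral. Such errors can be avoided, because the minimum inter-event time makes each neighbor's path exactly recoverable from samples. The next lemma is an elementary instance of sampling signals with a finite rate of innovation \cite{vetterli}.

\begin{lemma}\label{lem:rec}
Let $\phi:[0,\infty)\to\mathbb R^d$ be continuous and piecewise affine, with breakpoints at least $\tau$ apart and none in $(0,\tau)$. If $0<\eta\le\tau/3$ and $N\ge1$, then $\phi(0),\phi(\eta),\dots,\phi(N\eta)$ determine $\phi(s\eta)$ for all $s\in[0,N-1]$.
\end{lemma}
\begin{proof}
On $[0,\eta]$ the function is affine. For $l\ge1$ let $D_l=\phi((l+1)\eta)-2\phi(l\eta)+\phi((l-1)\eta)$. A breakpoint at $\xi$ with velocity jump $b\ne0$ contributes $b\max\{0,\eta-|\xi-l\eta|\}$ to $D_l$.

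Fix $1\le l\le N-2$. The interval $((l-1)\eta,(l+2)\eta)$ contains at most one breakpoint. Hence $(l\eta,(l+1)\eta)$ contains a breakpoint if and only if $D_l$ and $D_{l+1}$ are both nonzero. If it contains none, $\phi$ is given there by linear interpolation. If it contains one, then
\[
\eta b=D_l+D_{l+1},\qquad \frac\xi\eta=l+\frac{\|D_{l+1}\|}{\|D_l\|+\|D_{l+1}\|},
\]
and $\phi(t)-b\max\{0,t-\xi\}$ is affine on $[l\eta,(l+1)\eta]$ with known end values.
\end{proof}

\subsection{A sampled event function}
Let $\eta_i=\theta_i\tau/6$, which is $\tau/6$ on the clock of agent $i$. At the multiples of $\eta_i$, the agent measures the relative positions of its neighbors and its own displacement $p_i(t)-p_i(0)$. With an exact clock, this displacement is just the integral of its input.

The agent starts with $u_i=\beta y_i(0)$. At each positive multiple $t$ of $6\eta_i$ it applies the rule
\begin{equation}\label{eq:sampled}
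\text{set }u_i(t)=\beta y_i(t-\eta_i)\quad\text{if}\quad\|u_i(t^-)/\beta-y_i(t-\eta_i)\|>\tfrac13\|g_i(t-\eta_i)\| .
\end{equation}
In all other cases it holds its input.

\begin{theorem}\label{th:sampled}
Let the target, $\tau$, $L$, $\gamma$ and $\theta_i$ be as in Theorem~\ref{th:main}, and let $\beta=1/(36\tau)$. The rule \eqref{eq:sampled} can be evaluated from the noise-free samples above. It has both properties listed in Theorem~\ref{th:main}, with $\sigma=\alpha/(1080\tau)$. Under \eqref{eq:tune}, $\sigma=1/(2160\,\tau\sqrt\kappa)$.
\end{theorem}
\begin{proof}
Agent $j$ updates only at multiples of $\theta_j\tau\ge\tau$. For $j\in\mathcal N_i$, Lemma~\ref{lem:rec} thus applies to $\phi(t)=p_j(t)-p_i(0)$ with $\eta=\eta_i\le\tau/3$. The path of agent $i$ is affine between its own samples. At a sampling time $t>0$, the agent therefore knows its relative positions on $[0,t-\eta_i]$ as functions of its own clock. It can then compute $g_i$, $v_i$ and $y_i$ on that interval.

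After a test at time $t$, whatever its outcome, \eqref{eq:track} holds with $s=t-\eta_i$ until the next test. Before the first test it holds with $s=0$. The time elapsed since $s$ is at most $7\eta_i\le3\tau$. Solutions are global as before, and Theorem~\ref{th:general} applies with $T=3\tau$.
\end{proof}

\section{Performance limits}\label{sec:limits}
In this section $V$, $S$ and $\kappa$ are defined with $w=0$.

\subsection{Gradient controllers with relative thresholds}
Consider $u=-\mu\hat g$, where $\mu>0$ and $\hat g_i$ is the value of $\nabla_iV$ at the latest event of agent $i$. All agents have an event at time $0$. Suppose that the trigger enforces
\begin{equation}\label{eq:rel}
\|\hat g-\nabla V(p)\|\le\|\nabla V(p)\| .
\end{equation}
The centralized and distributed controllers of \cite[Theorems 1 and 3]{sun} have this form with $\mu=1$. The controller of \cite[Theorem 5]{sun} need not satisfy \eqref{eq:rel}, but the rate proved for it is no larger than that in \cite[Theorem 3]{sun}.

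\begin{theorem}\label{th:gradient}
Suppose that such a controller has inter-event times at least $\tau$ for all initial positions near $p^*$. If the target is infinitesimally rigid, then for every $t\ge0$,
\[
\limsup_{p(0)\to p^*,\ p(0)\notin\mathcal T}\ \frac{\rho(p(t))}{\rho(p(0))}\ \ge\ 1-\sqrt{\frac t{2\tau\kappa}} .
\]
If the target is not infinitesimally rigid, this upper limit is at least $1$ for every $t$.
\end{theorem}
\begin{proof}
Start from $p^*+\eta x$, where $x$ is a unit eigenvector of $S$ for $\lmax$. For $t<\tau$ we have $\hat g=\eta\lmax x+O(\eta^2)$ and $\nabla V(p(t))=\eta\lmax(1-\mu\lmax t)x+O(\eta^2)$. Letting $\eta\downarrow0$ in \eqref{eq:rel} gives $\mu\lmax t\le|1-\mu\lmax t|$. Hence $\mu\le1/(2\tau\lmax)$.

Along any solution, squaring \eqref{eq:rel} gives $\hat g^T\nabla V\ge\frac12\|\hat g\|^2$, so $\dot V\le-\|\dot p\|^2/(2\mu)$. Since $V\ge0$, the Cauchy--Schwarz inequality yields $\|p(t)-p(0)\|^2\le2\mu tV(p(0))$.

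Now start from $p^*+\eta x$, where $x$ minimizes $\lambda=x^TSx$ among unit vectors orthogonal to $\mathcal M(p^*)$. Then $\rho(p(0))=\eta+o(\eta)$ and $V(p(0))=\frac12\lambda\eta^2+O(\eta^3)$. The ratio in the statement is thus at least $1-\sqrt{\mu\lambda t}-o(1)$. Finally, $\lambda=\lmin$ if the target is infinitesimally rigid, and $\lambda=0$ otherwise.
\end{proof}

These controllers therefore cannot guarantee to halve the shape error before time $\tau\kappa/2$. Under \eqref{eq:tune}, Theorem~\ref{th:main} does so in time $O(\tau\sqrt\kappa\ln(2\kappa))$.

\subsection{General clocked controllers}
\begin{definition}
A deterministic controller is \emph{$\tau$-clocked} if, for each $h\ge0$, the input of agent $i$ on $[h\tau,(h+1)\tau)$ is determined by its record at time $h\tau$. This record consists of the relative positions of its neighbors on $[0,h\tau]$ and, if $h\ge1$, their records at time $(h-1)\tau$. The controller may use a common orientation and may depend arbitrarily on $\mathcal G$ and $p^*$.
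\end{definition}

This class contains the distributed periodic and periodic event-triggered controllers with common period $\tau$, including that of Theorem~\ref{th:sampled} with exact clocks.

The lower bound rests on the finite speed of information, as do the bounds for decentralized convex optimization in \cite{scaman}. It needs formations whose diameter is large relative to $\sqrt\kappa$. Bounded-degree frameworks with a uniform stiffness gap were constructed in \cite{lew}; we need a version with adjustable $\kappa$.

\begin{lemma}\label{lem:exp}
There is a constant $C\ge1$ with the following property. For every integer $D\ge1$ and every perfect square $N\ge4$, there is an infinitesimally rigid target in $\mathbb R^d$ with distinct points, $n\le16ND$, $\Delta\le27$, $\kappa\le CD^2$, and graph diameter at least $D\log_9N$.
\end{lemma}
\begin{proof}
We first construct a graph. By the theorem of Gabber and Galil \cite[Theorem 8.2]{hoory}, there is an $8$-regular multigraph on $N$ vertices whose second adjacency eigenvalue is at most $5\sqrt2$. Delete its loops and merge parallel edges. The resulting graph has degrees at most $8$ and Laplacian gap at least $(8-5\sqrt2)/8>1/10$. Its diameter is at least $\log_9N$, since a ball of radius $h$ has at most $9^h$ vertices.

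Replace each edge by a path of $D$ edges. The new graph $F$ has at most $4ND$ vertices and diameter at least $D\log_9N$. For a vector-valued function $\phi$ on $F$, let $Q$ be the sum of $\|\phi_a-\phi_{a'}\|^2$ over the edges of $F$, and let $Q_\pi$ be the part from one path $\pi$. Any two values on $\pi$ have squared distance at most $DQ_\pi$. If $\hat\phi$ is the mean over the original vertices, the gap gives
\[
\sum_{a\text{ original}}\|\phi_a-\hat\phi\|^2\le10DQ .
\]
Assign each new vertex to one end of its path. An original vertex receives at most $8D$ vertices, counting itself. With $\bar\phi$ the mean over $F$, it follows that
\begin{equation}\label{eq:poincare}
\sum_{a\in F}\|\phi_a-\bar\phi\|^2\le\sum_{a\in F}\|\phi_a-\hat\phi\|^2\le16D\cdot10DQ+2D^2Q=162D^2Q .
\end{equation}

We next construct the formation. Let $o_0,\dots,o_d$ be the vertices of a regular simplex with unit edges. For $a\in F$ and $0\le l\le d$, place an agent $(a,l)$ at $o_l$. Join $(a,l)$ to $(a',l')$ if $l\ne l'$ and $a,a'$ are equal or adjacent. The bounds on $n$, $\Delta$ and the diameter follow at once, and $\lmax\le4\Delta$ by \eqref{eq:graph}.

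To bound $\lmin$, write $R=R(p^*)$, take any motion $x$, and put $x_a=(x_{a,0},\dots,x_{a,d})$. The constants $C_1,C_2$ below depend only on $d$. For adjacent $a,a'$ and $l\ne l'$,
\[
(o_l-o_{l'})^T(x_{a,l}-x_{a',l})=(o_l-o_{l'})^T(x_{a,l}-x_{a',l'})-(o_l-o_{l'})^T(x_{a',l}-x_{a',l'}).
\]
Both terms on the right are entries of $Rx$, and each entry occurs in boundedly many of these identities. For fixed $l$, the vectors $o_l-o_{l'}$ form a basis of $\mathbb R^d$. So the sum of $\|x_a-x_{a'}\|^2$ over the edges of $F$ is at most $C_1\|Rx\|^2$. By \eqref{eq:poincare}, the mean $\bar x$ of the $x_a$ satisfies
\[
\sum_a\|x_a-\bar x\|^2\le162C_1D^2\|Rx\|^2 .
\]
Let $R_0$ be the rigidity matrix of the simplex. By convexity, $|F|\,\|R_0\bar x\|^2\le\sum_a\|R_0x_a\|^2\le\|Rx\|^2$. The simplex is infinitesimally rigid, so it has a trivial motion $\zeta$ with $\|\bar x-\zeta\|^2\le C_2\|R_0\bar x\|^2$. Hence
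\[
\sum_a\|x_a-\zeta\|^2\le(324C_1D^2+2C_2)\|Rx\|^2 .
\]
Since $(\zeta,\dots,\zeta)\in\mathcal M(p^*)$, the target is infinitesimally rigid and $\kappa=O(D^2)$.

Finally, perturb the points to make them distinct. For a small perturbation they still span $\mathbb R^d$ affinely, so the trivial motions still have dimension $d(d+1)/2$. By continuity of the eigenvalues, infinitesimal rigidity persists and $\kappa$ at most doubles.
\end{proof}

\begin{theorem}\label{th:lower}
There are constants $c,K_0>0$ such that, for all $K\ge K_0$ and $0<\varepsilon\le1/K$, there is an infinitesimally rigid target in $\mathbb R^d$ with $\kappa\le K$, $\Delta\le27$ and the following property. If a $\tau$-clocked controller and a time $t$ satisfy
\begin{equation}\label{eq:settle}
\rho(p(t))\le\varepsilon\rho(p(0))\quad\text{for all }p(0)\text{ in some neighborhood of }p^*,
\end{equation}
then $t\ge c\,\tau\sqrt K\ln(1/\varepsilon)$.

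Conversely, for every infinitesimally rigid target with $\kappa\le K$, the controller of Theorem~\ref{th:sampled} with the tuning \eqref{eq:tune} satisfies \eqref{eq:settle} for all $t\ge4320\,\tau\sqrt K\ln(1/\varepsilon)$.
\end{theorem}
\begin{proof}
Take $K_0>\max\{C,1024\}$, and apply Lemma~\ref{lem:exp} with $D=\lfloor\sqrt{K/C}\rfloor$ and $N=\lfloor\varepsilon^{-1/2}\rfloor^2$. Then $\kappa\le K$. Since $D\le\varepsilon^{-1/2}$,
\begin{equation}\label{eq:n}
2n\le32\varepsilon^{-3/2}<\varepsilon^{-2}.
\end{equation}

The record of agent $i$ at time $(h+1)\tau$ is determined by the records of $i$ and its neighbors at time $h\tau$, since these records determine their inputs in between. By induction, the record at time $h\tau$ depends only on the initial relative positions within graph distance $h+1$ of $i$. For $h=\lfloor t/\tau\rfloor$, the same is true of the displacement $p_i(t)-p_i(0)$.

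Suppose that two agents $i,j$ have graph distance greater than $2(h+1)$. Let $p^0$ be the solution starting from $p^*$. By \eqref{eq:settle}, $p^0(t)\in\mathcal T$. Let $b$ be the unit vector in the direction of $p_i^0(t)-p_j^0(t)$. Form a second initial position from $p^*$ by translating every agent within graph distance $h+1$ of $i$ by $\eta b$, with $\eta>0$ small. Then $\rho(p(0))\le\eta\sqrt n$.

The relative positions within the two balls of radius $h+1$ are unchanged. So $i$ and $j$ have the same displacements as in $p^0$, and
\[
\|p_i(t)-p_j(t)\|=\|p_i^*-p_j^*\|+\eta .
\]
By \eqref{eq:graph}, this forces $\rho(p(t))\ge\eta/\sqrt2$. Then \eqref{eq:settle} gives $\varepsilon\ge1/\sqrt{2n}$, contradicting \eqref{eq:n}. Consequently,
\[
2(t/\tau+1)\ge D\log_9N\ge\tfrac12\sqrt{K/C}\,\log_9\frac1{4\varepsilon},
\]
which proves the lower bound once $K_0$ is large enough. The converse follows from Theorem~\ref{th:sampled}, because $1.1\sqrt\kappa\le K\le1/\varepsilon$.
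\end{proof}

\begin{remark}
Theorem~\ref{th:lower} is a worst-case statement. Its targets have redundant edges and depend on $\varepsilon$, and a particular target may admit a faster controller. The lower bound does not cover rules such as \eqref{eq:trigger}, in which an agent can react immediately once its waiting time has passed.
\end{remark}

\section{Conclusions}\label{sec:concl}
We have designed distributed event-based controllers that locally stabilize every prestress stable formation, with any prescribed minimum inter-event time $\tau$ and no communication. With parameters computed from the target, they converge at a rate of order $1/(\tau\sqrt\kappa)$. This holds under continuous sensing, and under noise-free sampling of relative positions and displacements. For large $\kappa$ and accuracies $\varepsilon\le1/\kappa$, no clocked controller has a better order of worst-case settling time. We have not determined whether the lower bound holds within the class of minimally rigid targets, or how measurement noise affects the sampled design.

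\end{document}
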